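# Pure Exploration in Best-of-K Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ arm selection is well understood when arms are sampled one at a time. In a Best-of-K bandit, each query contains exactly $k$ of $n$ Bernoulli arms and reveals only their largest reward. For independent arms, the known upper and lower bounds on the sample complexity can differ by a factor exponential in $k$. For means bounded away from $1$ and $n\ge k^2$, we determine the coefficient of $\log(1/\delta)$ on every instance, in closed form and up to a constant factor. We also identify a second cost that does not depend on $\delta$. For all $n\ge 3k$, our algorithm is instance-optimal at every confidence level up to a factor $k^4$ and polylogarithmic terms.

## 1. Introduction

Selecting the $k$ best of $n$ options from noisy trials is a basic task in sequential experimentation. Often, options can only be tried in groups. A website displays $k$ items and records whether the visitor reacts to the page; a laboratory pools $k$ compounds and records whether the pool is active. The *Best-of-K* model of Simchowitz et al. (2016) describes this situation. At each step, an agent chooses a set $S$ of $k$ arms and observes $\max_{i\in S}X_i$. We study the case where the $X_i$ are independent Bernoulli variables with unknown means $\mu_1\ge\dots\ge\mu_n$.

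The difficulty is *occlusion*: an observation carries information about $X_i$ only if all the other arms in $S$ return $0$. The probability of observing $0$ is $\prod_{i\in S}(1-\mu_i)$, which can be exponentially small in $k$. The arms the agent is looking for are the ones that occlude most.

It is therefore natural to test arms alongside the arms with the *smallest* means. Three questions then arise:

- How many arms can share a query before they occlude one another?
- How does one verify that the accompanying arms are not themselves among the best?
- How long does it take to find these accompanying arms?

The answers determine the sample complexity.

### 1.1 Related work

Simchowitz et al. (2016) prove a lower bound of the form $(\max_i\tau_i+k^{-1}\sum_i\tau_i)\log(1/\delta)$, where $\tau_i$ is the cost of testing arm $i$ alongside the $k-1$ worst arms. Their upper bound has a similar form, but it pays for occlusion by the $k-1$ *best* arms, through a factor $\prod_{i<k}(1-\mu_i)^{-1}$. The ratio of the two bounds can be exponential in $k$. To our knowledge, this gap has not been narrowed since.

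Other work on top-$k$ selection uses different feedback: single arms (Bubeck et al., 2013; Chen et al., 2017), the sum of the rewards (Rejwan & Mansour, 2020), or the maximum together with its index (Wang et al., 2024). The general asymptotic theory (Chernoff, 1959; Garivier & Kaufmann, 2016) leads to a max-min problem over distributions on all $\binom nk$ sets. It gives no closed form and does not address fixed $\delta$. For fixed $\delta$, we follow Chen & Li (2015) and Simchowitz et al. (2017) in averaging over relabelings of the instance.

Products of parameters also appear in rank-1 bandits (Katariya et al., 2017). For pairs of items, Sentenac et al. (2021) compare items against a best partner that is identified only at low confidence. We use this technique for sets, in the explore-then-verify form of Karnin (2016). Making arms comparable by sampling them symmetrically appears in Simchowitz et al. (2016) and Sentenac et al. (2021).

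### 1.2 Organization of the paper and our contributions

Section 2 defines the model. Section 3 studies the search for arms with small means, and Section 4 the identification of the best arms. Proofs are in the appendices. We assume throughout that $n\ge3k$ and that the means are bounded away from $1$.

- i) We define an explicit search cost $\Gamma$. Every correct algorithm pays $\Omega(\Gamma)$ on average over relabelings, even at constant confidence. Our procedure Base-Search pays $\tilde O(k^4\Gamma)$.
- ii) We define an explicit complexity $H$ and give an efficient algorithm, Pool-Elim, whose leading term is $O(H\log(1/\delta))$.
- iii) We prove a matching lower bound $\Omega(H\log(1/\delta))$ when $n\ge k^2$, and also when the means have a limited range. In the remaining cases, the leading terms of our bounds differ by a factor $O(k^2/n)$, which we do not close.
- iv) We show that neither earlier bound is tight. The earlier upper bound can be exponentially too large, and the earlier lower bound too small by a factor of order $k$.

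## 2. Objectives and problem statement

**Feedback model.** Let $k\ge2$ and $n\ge3k$. The *weight* of arm $i$ is $w_i=-\log(1-\mu_i)$, and $w(S)=\sum_{i\in S}w_i$. A query is a set $S$ of exactly $k$ arms. It is *silent* if it returns $0$, which has probability $e^{-w(S)}$.

We assume $w\in[0,\lambda]^n$ for a known constant $\lambda\ge1$. For example, $\lambda=1$ allows all means up to $0.63$. In the analysis, arms are indexed so that
$$w_1\ge\dots\ge w_k>w_{k+1}\ge\dots\ge w_n .$$

**Pure exploration.** Let $0<\delta\le1/8$. An algorithm is *$\delta$-correct* if, on every such instance, it stops and returns the $k$ heaviest arms with probability at least $1-\delta$. Its number of queries is $\tau$.

The gaps are $\Delta_i=w_i-w_{k+1}$ for $i\le k$ and $\Delta_i=w_k-w_i$ for $i>k$. The smallest is $\Delta=w_k-w_{k+1}$. They are within a factor $e^\lambda$ of the corresponding gaps between means.

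**Base.** The *base* $B=\{n-k+1,\dots,n\}$ is the set of the $k$ lightest arms. Define
$$b=w(B),\qquad \omega=w_{n-k+1},\qquad a_i=|w_i-\omega|,\qquad \beta=\min\{\lambda,\;b+w_k\}.$$
The *excess* of a query is $x(S)=w(S)-b$. Since $|S\setminus B|=|B\setminus S|$,
$$x(S)=\sum_{i\in S\triangle B}a_i. \tag{1}$$
The smallest excess of a query with $|S\setminus B|=m$ is $x_m=\sum_{l=1}^m(w_{n-k+1-l}-w_{n-k+l})$. Let
$$\rho=\min_{1\le m\le k}\frac{\beta+x_m}{m}.$$
For every query $S$,
$$|S\setminus B|\,\rho\le\beta+x(S),\qquad \beta/k\le\rho\le3w_k,\qquad \omega\le w_k\le\beta. \tag{2}$$
For the upper bound on $\rho$, take $m=k$. Then $x_k\le kw_k$ because $n\ge3k$, and $\beta\le(k+1)w_k$.

A hat denotes the same quantity computed from an estimate $\hat w$, after sorting its entries and breaking ties arbitrarily. Relations (1) and (2) also hold with hats.

**Constants.** The positive constants $c$ and $C$ depend only on $\lambda$ and may change from line to line. We write $\Lambda=\log\big(n\log(4\lambda/\Delta)\big)$.

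## 3. Base search problem

Queries close to the base are the most informative, but the agent must first find the base. It cannot make progress before its first silent query. Afterwards, it can use its lightest known arms to examine more arms, which in turn yields lighter ones.

> **Algorithm Sketch 1: Base-Search**
> 1. Query random sets until one is silent.
> 2. Estimate the weights of a random collection of arms, testing each alongside the lightest arms found so far. Double the collection and repeat until it contains all arms.
> 3. Refine the estimates until their accuracy is of order $\beta/k$ on the light arms.

Let $p_0=\binom nk^{-1}\sum_S e^{-w(S)}$ be the probability that a uniformly random query is silent. Let $g(r)$ be the total weight of the $k$ lightest arms that remain after the $r-1$ lightest are removed. Define
$$\Gamma=\max\left\{\frac1{p_0},\;\;\max_{1\le r\le n/k}\frac{n\,e^{g(r)}}{kr},\;\;\frac{n\,e^b}{k\beta}\right\}.$$
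The three terms correspond to the three steps.

**Theorem 3.1 (upper bound).** *With probability at least $7/8$, Base-Search stops within $Ck^4\Lambda^3\Gamma$ queries and returns $\hat w\in[0,\lambda]^n$ such that*
$$|\hat w_i-w_i|\le\frac{\beta+w_i}{8k}\qquad\text{for all } i. \tag{3}$$

An algorithm that seeks only the heaviest arms is not required to find the base. It nevertheless pays $\Gamma$.

**Theorem 3.2 (lower bound).** *Fix any instance and relabel its arms uniformly at random. Every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge c\,\Gamma$.*

Both proofs are in Appendix A.

## 4. Top-$k$ identification problem

### 4.1 Pool-Elim algorithm

Base-Search succeeds only with constant probability. We therefore use $\hat w$ to design the queries, but never as evidence about the answer.

The undecided arms are packed into *pools*. Each pool has nearly equal numbers of arms inside and outside $\hat B$, and all pools contain one common arm, the *anchor*. A query starts from $\hat B$ and redraws uniformly which arms of one pool are included. By symmetry, each arm of the pool can be compared with the anchor, whatever the other weights are. Identity (1) tells us how much a pool can hold without much additional occlusion.

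> **Algorithm Sketch 2: one attempt of Pool-Elim**
> 1. Obtain $\hat w$ from Base-Search.
> 2. For $\varepsilon=1/2,1/4,\dots$:
>    - Give each undecided arm size $\hat a_i+\hat\rho$, and pack these arms into groups of capacity $\hat\beta$.
>    - Complete each group to a pool, and compare its arms with the anchor to accuracy $\varepsilon$.
>    - Accept the clearly heavy arms and reject the clearly light ones. Stop when the answer is determined.

Pool-Elim interleaves independent attempts and returns the first answer. Its computation per query is polynomial in $n$. Its complexity is governed by
$$\boxed{\;H=e^{b}\left(\frac{\beta}{\Delta^2}+\sum_{i=1}^n\frac{a_i+\rho}{\Delta_i^2}\right).\;}$$
The factor $e^b=\prod_{i>n-k}(1-\mu_i)^{-1}$ is the occlusion caused by the base. The term $a_i$ is the cost of moving arm $i$ into or out of the base. The term $\rho$ is the cost of the compensating move, together with a share of the query itself.

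**Theorem 4.1 (upper bound).** *Pool-Elim is $\delta$-correct, and*
$$\mathbb E[\tau]\le C\,H\big(\log(1/\delta)+\Lambda\big)+Ck^4\Lambda^3\Gamma .$$

**Theorem 4.2 (lower bound).** *On every instance, every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge c\,\min\{1,n/k^2\}\,H\log(1/\delta).$$
*If $w_n\ge2w_1/k$, the factor $\min\{1,n/k^2\}$ can be omitted.*

The proofs are in Appendix B. Let $T^*$ be the infimum of $\mathbb E[\tau]$ over $\delta$-correct algorithms, when the given instance is relabeled uniformly at random. Theorems 3.2, 4.1 and 4.2 immediately give the following.

**Corollary 4.3.** *For every instance and every $\delta\le1/8$, Pool-Elim satisfies $\mathbb E[\tau]\le Ck^4\Lambda^3T^*$. If $n\ge k^2$ or $w_n\ge2w_1/k$, then for all sufficiently small $\delta$, depending on the instance,*
$$cH\log(1/\delta)\le T^*\le\mathbb E[\tau]\le CH\log(1/\delta).$$

We do not claim that the factor $k^4$ is necessary.

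### 4.2 Comparison with earlier bounds

Take $\lambda=1$, $k\ge4$ and $n\ge2k^2$.

**Neither earlier bound is tight.** Let $k$ arms have weight $1$, one arm have weight $1-\epsilon$ with $\epsilon\le1/2$, and the rest have weight $0$. Then $b=0$, $\beta=1$ and $\rho=1/k$. Also $g(r)=0$ for $r\le n/k$, and $p_0\ge e^{-2}$ by Jensen's inequality. Hence
$$H\asymp k/\epsilon^2+n/k,\qquad \Gamma\asymp n/k.$$
For small $\epsilon$, the coefficients of $\log(1/\delta)$ have the following orders.

| Bound | Coefficient |
|---|---|
| Lower bound of Simchowitz et al. (2016) | $1/\epsilon^2$ |
| Theorems 4.1 and 4.2 | $k/\epsilon^2$ |
| Upper bound of Simchowitz et al. (2016) | at least $e^{k}/\epsilon^2$ |

**The search cost can dominate.** Let $k$ arms have weight $1$, $k$ arms have weight $0$, and the rest have weight $1/2$. Then $H\asymp n$, while the choice $r=k+1$ gives $\Gamma\ge ne^{k/2}/(2k^2)$. At fixed confidence, the sample complexity can thus exceed $H$ by a factor exponential in $k$.

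## A. Base-Search algorithm

### A.1 Algorithm description and pseudo-code

The algorithm maintains a set $F$ of $k+1$ light arms. Let $\eta=1/(64k)$. The following subroutine takes a set of arms $U\supseteq F$ and a scale $\sigma\in(0,1]$.

> **Survey$(U,\sigma)$**
> 1. If this is the $t$-th call, set $L=\log(128nt^2)$ and $M=\lceil200L/(\eta^2\sigma)\rceil$.
> 2. Choose $o\in F$ and $Q\subset F\setminus\{o\}$ with $|Q|=k-1$.
> 3. Query each set $F\setminus\{l\}$, for $l\in F$, and each set $Q\cup\{i\}$, for $i\in U\setminus F$, until it has been silent $M$ times. If $S$ took $N$ queries, put $\hat y(S)=\log(N/M)$.
> 4. For $i\in F$, put $\hat w_i=\frac1k\sum_{l\in F}\hat y(F\setminus\{l\})-\hat y(F\setminus\{i\})$.
> 5. For $i\in U\setminus F$, put $\hat w_i=\hat w_o+\hat y(Q\cup\{i\})-\hat y(Q\cup\{o\})$.
> 6. Clip all estimates to $[0,\lambda]$. Replace $F$ by the $k+1$ arms of $U$ with the smallest estimates.

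The set $Q\cup\{o\}$ is one of the sets $F\setminus\{l\}$. If $\hat y(S)=w(S)$ for every queried set, then $\hat w_i=w_i$ on $U$.

> **Base-Search**
> 1. Query independent uniformly random sets until one, $S_0$, is silent. Add any other arm to $S_0$, and call the result both $F$ and $U_0$.
> 2. Order the arms uniformly at random. For $t=1,\dots,\lceil\log_2n\rceil$, let $U_t$ consist of $U_0$ and the first $\min\{n,2^t\}$ arms, and call Survey$(U_t,1)$.
> 3. For $\sigma=1,1/2,1/4,\dots$, call Survey$([n],\sigma)$. Return $\hat w$ as soon as $\sigma\le\hat\beta$.

### A.2 Proof of the upper bound

We begin with a concentration lemma, which is also used in Appendix B.

**Lemma A.1.** *Consider independent trials, each silent with probability $u>0$. Let $N$ be the number of trials needed for $M$ silences, and $\hat u=M/N$. Let $\gamma=L/M\le1/64$ and $R=6\sqrt{\gamma(1-\hat u)}+2\gamma$. Then $R<1$, and with probability at least $1-2e^{-L}$,*
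$$|\log(u/\hat u)|\le R\le6\sqrt{\gamma(1-u)}+8\gamma .$$

*Proof.* The bound $R<1$ follows from $\gamma\le1/64$. The variable $N$ is a sum of $M$ geometric variables. Their Cramér rate at $1/v$ is $\mathrm{kl}(v,u)/v$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Chernoff's bound on both tails gives $\mathrm{kl}(\hat u,u)\le\gamma\hat u$ with probability at least $1-2e^{-L}$.

Relative entropy dominates squared Hellinger distance. Hence both $|\sqrt u-\sqrt{\hat u}|$ and $|\sqrt{1-u}-\sqrt{1-\hat u}|$ are at most $\sqrt{\gamma\hat u}$. Using $\min\{\hat u,1-\hat u\}\le2\hat u(1-\hat u)$, we get
$$|u-\hat u|\le2\sqrt{\gamma\hat u\min\{\hat u,1-\hat u\}}+\gamma\hat u\le\hat uR/2.$$
The first inequality follows because $|\log(1+z)|\le2|z|$ for $|z|\le1/2$. The second follows from $\sqrt{1-\hat u}\le\sqrt{1-u}+\sqrt\gamma$. $\square$

We will also use the following observation. Suppose $|\hat w_i-w_i|\le\alpha+\alpha'w_i$ for all $i$, with $\alpha'<1$. Then the same bounds hold between corresponding order statistics, because both maps $v\mapsto v\pm(\alpha+\alpha'v)$ are increasing.

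**Proof of Theorem 3.1.** Each survey queries at most $n$ sets. The conclusion of Lemma A.1 therefore holds for all sets in all surveys, except with probability $\sum_t1/(64t^2)\le1/32$. We work on this event.

*One survey.* Let $z=\min\{1,w(F)\}$ at the start of the call. Since $\gamma\le\eta^2\sigma/200$, the AM–GM inequality gives
$$6\sqrt{\gamma(1-u)}+8\gamma\le\frac\eta4(1-u)+\frac{44\gamma}{\eta}\le\frac\eta4(1-u+\sigma).$$
For subsets of $F$ we have $1-u\le z$, and for $Q\cup\{i\}$ we have $1-u\le z+w_i$. In step 4 of Survey, the coefficients have absolute values summing to at most $2$. Therefore
$$|\hat w_i-w_i|\le\eta(\sigma+z+w_i)\qquad(i\in U). \tag{4}$$
Each set takes $Me^{\hat y(S)}\le Me^{w(S)+1}$ queries, so the call costs at most
$$C|U|\,k^2L\,e^{w(F)}/\sigma. \tag{5}$$
Let $b(U)$ be the weight of the $k$ lightest arms of $U$. The errors in (4) are at most $C/k$, so the updated set $F'$ satisfies
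$$w(F')\le b(U)+C. \tag{6}$$

*Step 1.* By Markov's inequality, this step takes at most $64/p_0$ queries, except with probability $1/64$. The law of $S_0$ is proportional to $e^{-w(S)}$, so $e^{-w(S_0)}\ge p_0/64$ except with probability $1/64$. On these events, $e^{b(U_t)}\le64\Gamma$ for every $t$.

*Step 2.* We claim that, except with probability $1/32$,
$$|U_t|\,e^{b(U_t)}\le Ck^2\Lambda\Gamma\qquad\text{for all }t. \tag{7}$$
Put $m=\min\{n,2^t\}$ and $h=8(k+\log(32n))\le Ck\Lambda$. If $m\le2kh$, then (7) follows from Step 1.

Otherwise, let $r=\lceil hn/m\rceil$, so that $r\le2hn/m\le n/k$. The number of the $r$ lightest arms among the first $m$ is hypergeometric with mean at least $h$. Chernoff's bound holds for sampling without replacement (Hoeffding, 1963), so this number is at least $k$ except with probability $e^{-h/8}\le1/(32n)$. In that case $b(U_t)\le g(r)$, and
$$m\,e^{b(U_t)}\le\frac{2hn}{r}e^{g(r)}\le2hk\Gamma .$$
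A union bound over $t$ proves (7).

Before call $t$, we have $w(F)\le b(U_{t-1})+C$. This follows from (6), or from $F=U_0$ when $t=1$. Also $|U_t|\le3|U_{t-1}|$. By (5) and (7), each call costs at most $Ck^4\Lambda^2\Gamma$. Step 2 thus costs at most $Ck^4\Lambda^3\Gamma$.

*Step 3.* We first show that $z\le3\beta+\sigma$ at the start of every call. This is immediate if $\sigma=1$ or $\beta\ge1$. If $\beta<1$, the $k+1$ lightest arms weigh at most $b+w_k=\beta$ in total. By (4),
$$(1-\eta)\,w(F')\le(1+\eta)\beta+2(k+1)\eta(\sigma+z).$$
Hence $w(F')\le2\beta+(\sigma+z)/16\le3\beta+\sigma/2$, which completes the induction.

The errors are consequently at most $\eta(2\sigma+3\beta+w_i)$. The $k+1$ order statistics that define $\beta$ are each at most $\beta$, so
$$|\hat\beta-\beta|\le(k+1)\eta(2\sigma+4\beta)\le(\sigma+2\beta)/16.$$
If the algorithm stops, then $\sigma\le\hat\beta$, which forces $\sigma\le2\beta$. The errors are then at most $\eta(7\beta+w_i)$, which implies (3).

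If $\sigma\le\beta/2$, then $\hat\beta\ge\sigma$ and the algorithm stops. Every scale used is therefore at least $\beta/(4\lambda)$. Since $\beta\ge\Delta$, all calls have $L\le C\Lambda$. By (5) and (6), Step 3 costs at most $Cnk^2\Lambda e^b/\beta\le Ck^3\Lambda\Gamma$.

The failure probabilities sum to $3/32<1/8$. $\square$

### A.3 Proof of the lower bound

**Proof of Theorem 3.2.** The term $ne^b/(k\beta)$ follows from (10) and (12) in Appendix B.3, together with $w_k\le\beta$. Those two inequalities do not depend on this section.

For the other terms, let $\xi_1,\xi_2,\dots$ be independent uniform variables on $[0,1]$. Declare query $S_t$ silent when $\xi_t\le e^{-w(S_t)}$. We will construct an auxiliary run of the algorithm, using the same internal randomness, with two properties:

- It is independent of the label of the heaviest arm.
- For every $T$, it differs from the true run within the first $T$ rounds with probability at most $Tp$.

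The output of the auxiliary run contains the heaviest arm with probability at most $k/n\le1/3$. Thus
$$\mathbb P(\tau>T)\ge1-\delta-1/3-Tp.$$
Taking $T=\lfloor1/(4p)\rfloor$ gives $\mathbb E[\tau]\ge1/(16p)$.

*The term $1/p_0$.* In the auxiliary run, no query is silent. Its queries are independent of the labeling, so each would be silent in the true model with probability $p_0$. We may take $p=p_0$.

*The terms involving $g(r)$.* Fix $r\le n/k$ and write $g=g(r)$. Call the heaviest arm and the $r-1$ lightest arms *special*. A query containing $J$ special arms has weight at least $g-\lambda J$.

Give the special arms uniformly random distinct labels. Put the other arms in an independent, uniformly ordered list. Call round $t$ *open* if $\xi_t\le e^{-g}$. The auxiliary run proceeds as follows.

- In an open round, each queried label that has no arm yet receives the next arm of the list. The answer is computed from these weights and $\xi_t$. The run ends if it needs an arm and the list is empty.
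- In any other round, the query is not silent.

This run is independent of the special labels. Let $J_t$ be the number of special labels in its $t$-th query. Call round $t$ *bad* if $J_t\ge1$ and $\xi_t\le e^{-g+\lambda J_t}$.

Generate the true labeling by making the same assignments until the first bad round, and then completing it from the list. By deferred decisions, this labeling is uniform.

The two runs agree before the first bad round. An open round that is not bad has $J_t=0$, so the assignments are valid and the list suffices. A round that is neither open nor bad has $\xi_t>e^{-g+\lambda J_t}\ge e^{-w(S_t)}$, so the true query is not silent.

By independence, $\mathbb P(J_t\ge j)\le\binom kj(r/n)^j$. Since $kr/n\le1$,
$$\mathbb P(t\text{ is bad})\le e^{-g}\sum_{j\ge1}\frac{(e^\lambda kr/n)^j}{j!}\le C\,e^{-g}\,\frac{kr}{n}.$$
Taking the right-hand side as $p$ finishes the proof. $\square$

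## B. Pool-Elim algorithm

### B.1 Algorithm description and pseudo-code

Any output of Base-Search has $\hat\beta>0$, and hence $\hat\rho>0$. The next lemma supplies the arms used to balance the pools.

**Lemma B.1.** *There are an integer $m\ge\hat\beta/\hat\rho$ and sets $Z^-\subseteq\hat B$ and $Z^+\subseteq[n]\setminus\hat B$, each of size $m$, on which $\hat a_i\le\hat\rho$.*

*Proof.* Let $m$ attain the minimum defining $\hat\rho$, and let $S$ attain $\hat x_m$. Put $Z^+=S\setminus\hat B$ and $Z^-=\hat B\setminus S$. Then $m\hat\rho=\hat\beta+\hat x(S)\ge\hat\beta$.

For $i\in Z^+$ and $j\in Z^-$, apply (1) and (2) to $(S\setminus\{i\})\cup\{j\}$. This gives $(m-1)\hat\rho\le m\hat\rho-\hat a_i-\hat a_j$, so $\hat a_i+\hat a_j\le\hat\rho$. $\square$

**Groups.** The anchor $o$ is the arm of $\hat B$ with the largest estimate, so $\hat a_o=0$. Put $s_i=\hat a_i+\hat\rho$ and $s(G)=\sum_{i\in G}s_i$. Let $A$ be the set of undecided arms.

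Treat the parts of $A\setminus\{o\}$ inside and outside $\hat B$ separately. Each arm with $s_i>\hat\beta$ forms its own group. Pack the other arms in order, opening a new group whenever the total size would exceed $\hat\beta$. Two consecutive groups of the latter kind have total size above $\hat\beta$. Hence the number of groups is at most
$$2+2\sum_{i\in A}f_i,\qquad\text{where } f_i=\min\{1,s_i/\hat\beta\}. \tag{8}$$
Every group has $|G|\le\max\{1,\hat\beta/\hat\rho\}\le m$.

**Pools.** The pool $P$ of a group $G$ is the union of $G$, $\{o\}$, and $|G|$ balancing arms. These come from $Z^+$ if $G\subseteq\hat B$, and from $Z^-$ otherwise. With $j=|P\cap\hat B|$, a *pool query* is
$$S=(\hat B\setminus P)\cup(\text{a uniformly random $j$-subset of }P).$$
It has exactly $k$ arms. For $i\in G$, it has *type $(i,+)$* if it contains $i$ but not $o$, and *type $(i,-)$* if it contains $o$ but not $i$.

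> **Attempt$(\delta')$**
>
> Run Base-Search. Set $A=[n]$ and $k'=k$. For $\ell=1,2,\dots$, set $\varepsilon=2^{-\ell}$ and $L=\log(8n\ell^2/\delta')$, and do the following.
> 1. For each group $G$, set $V_G=\hat\beta+s(G)$ and $M=\lceil1024(V_G+\varepsilon)L/\varepsilon^2\rceil$. Make independent pool queries until each type has been silent $M$ times.
> 2. For each type, use its queries up to the $M$-th silence to compute $\hat u_i^\pm$ and the radius $R$ of Lemma A.1. If any radius exceeds $\varepsilon/2$, abandon the attempt.
> 3. Put $\hat\theta_i=\log(\hat u_i^-/\hat u_i^+)$ and $\hat\theta_o=0$. Let $\zeta^+$ and $\zeta^-$ be the $k'$-th and $(k'+1)$-th largest of these estimates in $A$.
> 4. Accept $i\in A$ if $\hat\theta_i>\zeta^-+2\varepsilon$, and reject it if $\hat\theta_i<\zeta^+-2\varepsilon$. Remove these arms from $A$, and subtract the number accepted from $k'$.
> 5. If $k'=0$, return the accepted arms. If $k'=|A|$, return them together with $A$.

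Pool-Elim interleaves independent attempts, as in Chen & Li (2015). Attempt $j\ge1$ uses $\delta'=2^{-j}\delta$ and receives the turns that are odd multiples of $2^{j-1}$. Turns of abandoned attempts are skipped. The first answer is returned.

### B.2 Proof of the upper bound

**Lemma B.2.** *Whatever Base-Search returns, an attempt gives a wrong answer with probability at most $\delta'$. On the same event of probability at least $1-\delta'$, every arm undecided at the start of phase $\ell$ has $\Delta_i\le8\lambda\varepsilon$.*

*Proof.* Let $u_i^\pm$ be the probability of silence given type $(i,\pm)$. Under both types, $S\setminus\{i,o\}$ has the same distribution. Therefore
$$\log(u_i^-/u_i^+)=w_i-w_o=:\theta_i .$$
Given the past, the outcomes of any one type are i.i.d., and $\gamma\le\varepsilon/1024$. The conclusion of Lemma A.1 thus holds for all types and phases, except with probability $\sum_\ell4ne^{-L}\le\delta'$. On this event, $|\hat\theta_i-\theta_i|\le\varepsilon$ in every phase that is not abandoned.

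Suppose all earlier decisions are correct, so that $A$ contains exactly $k'$ arms of $[k]$. Let $\theta^+$ be the smallest $\theta_i$ over $A\cap[k]$, and $\theta^-$ the largest over $A\setminus[k]$. Then $|\zeta^\pm-\theta^\pm|\le\varepsilon$. An accepted arm has $\theta_i>\theta^-$ and a rejected arm has $\theta_i<\theta^+$, so the new decisions are also correct.

If $i\le k$ and $\Delta_i>4\varepsilon$, then $\hat\theta_i>\theta^-+3\varepsilon\ge\zeta^-+2\varepsilon$, and $i$ is accepted. Symmetrically, an arm $i>k$ with $\Delta_i>4\varepsilon$ is rejected. This proves the second claim for $\ell\ge2$. For $\ell=1$, it follows from $\Delta_i\le\lambda$. $\square$

**Lemma B.3.** *If (3) holds, then for all queries $S$ and arms $i$,*
$$|\hat\beta-\beta|\le\beta/2,\qquad \beta+x(S)\le4\big(\hat\beta+\hat x(S)\big),\qquad s_i\le3(a_i+\rho).$$

*Proof.* Every order statistic of rank $k,\dots,n$ is at most $\beta$, so it is estimated to within $\beta/(4k)$. Hence
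$$|\hat b-b|\le\frac\beta4,\qquad|\hat\beta-\beta|\le\frac\beta2,\qquad|\hat\omega-\omega|\le\frac\beta{4k},\qquad|\hat x_m-x_m|\le\frac\beta2.$$
In particular, $\hat\rho\le2\rho$.

Next, $w(S)/k\le\omega+x(S)\le\beta+x(S)$. By (3), $|\hat w(S)-w(S)|\le\beta/4+x(S)/8$. It follows that $\hat x(S)\ge\frac78x(S)-\beta/2$, and so
$$\beta+x(S)\le\tfrac{11}7\beta+\tfrac87\hat x(S)\le4\big(\hat\beta+\hat x(S)\big).$$

Finally, $w_i\le\beta+a_i$ gives $\hat a_i\le2a_i+\beta/(2k)\le2a_i+\rho/2$. Adding $\hat\rho\le2\rho$ proves the last claim. $\square$

**Proof of Theorem 4.1.** Consider an attempt with $\delta'\le1/16$, and assume the events of Theorem 3.1 and Lemma B.2.

*One pool.* A pool query satisfies $S\triangle\hat B\subseteq P$. By (1) and Lemma B.1, $\hat x(S)\le s(G)$. Lemma B.3 then gives $\beta+x(S)\le4V_G$.

Since $1-e^{-w(S)}\le\min\{1,b+x(S)\}\le\beta+x(S)$, we have $1-u_i^\pm\le4V_G$. By Lemma A.1, every radius is at most $12\varepsilon/32+8\varepsilon/1024<\varepsilon/2$. The attempt is therefore not abandoned.

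The numbers $j$ and $|P|-j$ are positive and differ by at most one. Each type thus has probability
$$\frac{j(|P|-j)}{|P|(|P|-1)}\ge\frac14 .$$
Moreover, $V_G\le5\lambda$ by (2), so $w(S)\le b+20\lambda$. A query is therefore a silence of any given type with probability at least $p=e^{-b-20\lambda}/4$.

By Chernoff's bound, $\lceil8M/p\rceil$ queries produce $M$ such silences, except with probability $e^{-M}\le e^{-L}$. Take a union bound over types and phases. Outside an additional event of probability $\delta'$, every pool costs at most $Ce^b(V_G+\varepsilon)L/\varepsilon^2$.

*One attempt.* By (8), a phase costs at most
$$\frac{Ce^bL}{\varepsilon^2}\Big(\hat\beta+\varepsilon+\sum_{i\in A}(s_i+\varepsilon f_i)\Big).$$
By Lemma B.2, arm $i$ contributes only while $\varepsilon\ge\Delta_i/(8\lambda)$. In particular, $L\le C(\log(1/\delta')+\Lambda)$ in every phase. Summing the geometric series bounds the total cost of the phases by
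$$Ce^b\big(\log(1/\delta')+\Lambda\big)\left(\frac{\hat\beta+\Delta}{\Delta^2}+\sum_i\frac{s_i+f_i\Delta_i}{\Delta_i^2}\right).$$
We have $\Delta\le\beta$. For $i\le k$, we have $f_i\Delta_i\le\Delta_i\le a_i$. For $i>k$, we have $\Delta_i\le w_k\le2\hat\beta$, so $f_i\Delta_i\le2s_i$.

Now apply Lemma B.3 and add the cost of Base-Search. With probability at least $7/8-2\delta'\ge3/4$, the attempt returns an answer within
$$T(\delta')=CH\big(\log(1/\delta')+\Lambda\big)+Ck^4\Lambda^3\Gamma$$
of its own queries.

*Interleaving.* By Lemma B.2, the probability that any attempt gives a wrong answer is at most $\sum_j2^{-j}\delta=\delta$.

Let $J$ be the smallest $j$ for which attempt $j$ finishes within $T(2^{-j}\delta)$ of its own queries. By independence, $\mathbb P(J\ge j)\le4^{1-j}$. Also,
$$\tau\le2^JT(2^{-J}\delta)\le2^J(1+J)\,T(\delta).$$
The algorithm therefore stops almost surely, and $\mathbb E[\tau]\le C\,T(\delta)$. $\square$

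### B.3 Proof of the lower bound

**Proof of Theorem 4.2.** We may assume $\mathbb E[\tau]<\infty$. Let $N_S$ be the expected number of queries to $S$, and let $L=\log(1/\delta)$. Define
$$\Psi_S=\frac{N_S\,e^{-w(S)}}{\min\{1,\beta+x(S)\}},\qquad \Phi_i=\sum_{S:\,i\in S\triangle B}\Psi_S,\qquad W=\sum_S\Psi_S\big(\beta+x(S)\big).$$
By (1) and (2),
$$\sum_i(a_i+\rho)\Phi_i=\sum_S\Psi_S\big(x(S)+2\rho|S\setminus B|\big)\le3W. \tag{9}$$
For $x\ge0$, we have $e^x\min\{1,\beta+x\}\ge(\beta+x)/\lambda$. Therefore
$$\mathbb E[\tau]=\sum_SN_S\ge e^bW/\lambda. \tag{10}$$
It remains to bound $W$ from below.

*Change of measure.* We use Lemma 1 of Kaufmann et al. (2016), with the $k$-sets as arms. For any instance $w'$ whose optimal set is not $[k]$, it gives
$$\sum_SN_S\,\mathrm{kl}\big(e^{-w(S)},e^{-w'(S)}\big)\ge\mathrm{kl}(1-\delta,\delta)\ge L/2 .$$
By perturbation and continuity, this also holds for every $w'\in[0,\lambda]^n$ such that $w'_j\ge w'_i$ for some $i\le k<j$.

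Call such a vector $w'$ *admissible* if every $S$ with $w'(S)\ne w(S)$ satisfies
$$|w'(S)-w(S)|\le\lambda\qquad\text{and}\qquad w'(S)\ge\tfrac12\max\{w(S),w_k\}.$$
For these sets, $\beta+x(S)\le w(S)+w_k\le4w'(S)$. Bounding relative entropy by the $\chi^2$ divergence gives, for $|y-y'|\le\lambda$ and $y'>0$,
$$\mathrm{kl}(e^{-y},e^{-y'})\le\frac{(e^{-y}-e^{-y'})^2}{e^{-y'}(1-e^{-y'})}\le\frac{Ce^{-y}(y-y')^2}{\min\{1,y'\}}.$$
Hence there is a constant $c_1>0$, depending only on $\lambda$, such that every admissible $w'$ satisfies
$$\sum_S\Psi_S\big(w(S)-w'(S)\big)^2\ge c_1L. \tag{11}$$

*Four families of alternatives.*

**(a)** For $i>k$, raise $w_i$ to $w_k$. This is admissible, and (11) gives $\sum_{S\ni i}\Psi_S\ge c_1L/\Delta_i^2$.

**(b)** For $i\le k$ with $\Delta_i\le\max\{w_k,b\}/2$, lower $w_i$ to $w_{k+1}$. Every $S\ni i$ has $w(S)\ge\max\{w_k,b\}\ge2\Delta_i$, so this is admissible. Thus $\Phi_i\ge c_1L/\Delta_i^2$.

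**(c)** For distinct $i,j\in B$ with $\Delta_i\le\Delta_j\le w_k/2$, move weight $\Delta_i$ from $j$ to $i$. We have $w_j\ge w_k/2\ge\Delta_i$ and $b\ge w_i+w_j\ge w_k$, so this is admissible. A query changes weight only if it omits $i$ or $j$. Thus $\Phi_i+\Phi_j\ge c_1L/\Delta_i^2$.

**(d)** Suppose $w_n\ge2w_1/k$, so that $b\ge2w_1$. For $i\in B$, add $\Delta_i$ to $w_i$, and then subtract $\Delta_i/k$ from every weight. The weights stay in $[0,\lambda]$, and $w_i'=w_k'$. Queries containing $i$ are unchanged, and the others lose weight $\Delta_i\le b/2$. This is admissible, so $\Phi_i\ge c_1L/\Delta_i^2$.

*Two consequences of (a).* Taking $i=k+1$ gives $\sum_S\Psi_S\ge c_1L/\Delta^2$. Summing over all $i>k$ and using $\Delta_i\le w_k$ gives $k\sum_S\Psi_S\ge c_1(n-k)L/w_k^2$. Since $W\ge\beta\sum_S\Psi_S$ and $\beta\ge w_k$,
$$W\ge\frac{c\beta L}{\Delta^2}\qquad\text{and}\qquad W\ge\frac{c\,nL}{k\,w_k}. \tag{12}$$

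*Summing over arms.* Call arm $i$ *covered* if $\Phi_i\ge c_1L/(2\Delta_i^2)$. By (9),
$$\sum_{i\text{ covered}}\frac{a_i+\rho}{\Delta_i^2}\le\frac{CW}{L}. \tag{13}$$
By (a), all arms with $k<i\le n-k$ are covered. If $w_n\ge2w_1/k$, then (b) and (d) cover all remaining arms. In that case, (10), (12) and (13) give $\mathbb E[\tau]\ge cHL$.

In general, (b) covers every $i\le k$ with $\Delta_i\le w_k/2$. Among the base arms with $\Delta_i\le w_k/2$, at most one is uncovered. Indeed, two uncovered arms with $\Delta_i\le\Delta_j$ would have $\Phi_i+\Phi_j<c_1L/\Delta_i^2$, contradicting (c). By (2) and (12), this one arm contributes at most
$$\frac{a_i+\rho}{\Delta_i^2}\le\frac{4\beta}{\Delta^2}\le\frac{CW}{L}.$$

At most $2k$ other arms are uncovered, and each has $\Delta_i>w_k/2$. For each of them, $a_i+\rho\le\Delta_i+4w_k\le9\Delta_i$. By (12), their total contribution is at most
$$\frac{36k}{w_k}\le C\,\frac{k^2}{n}\cdot\frac WL .$$
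Altogether, $e^{-b}H\le C(1+k^2/n)\,W/L$. Combining this with (10) proves the theorem. $\square$
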